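\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}
\title[Approximation of nearly nonexpansive mappings]{Sharp Approximation Theorems for Nearly Nonexpansive Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H09; 47J25; 39B82; 46C05}
\keywords{Nearly nonexpansive mappings; Hyers--Ulam stability; best constant; Kirszbraun theorem; projection method}

\begin{abstract}
We determine how far a nearly nonexpansive mapping can be from being nonexpansive. If $\norm{Tx-Ty}\le\norm{x-y}+a$ on a subset of a ball of radius $R$ in a Hilbert space, then $T$ lies uniformly within $\delta(a,R)$ of a nonexpansive mapping, where $\delta$ is explicit and $\delta(a,R)\sim\sqrt3\,(\pi/32)^{1/3}a^{2/3}R^{1/3}$ as $a/R\to0$. The bound is attained by all the powers of one continuous nearly nonexpansive mapping, and the exponent $2/3$ is already needed in the plane. If fixed points must be preserved, the sharp exponent is $1/2$. We also show that the projection method of Karahan and \"Ozdemir is asymptotic in norm to the same method run with nonexpansive mappings.
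\end{abstract}

\maketitle

\section{Introduction}

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection onto $C$, and $B_R$ is the closed ball of radius $R>0$ about the origin. The fixed point set of $T$ is written $\Fix(T)$. We say that a mapping $T$ on a set $D\subset H$ has \emph{defect} $a\ge0$ if
\begin{equation}\label{defect}
\norm{Tx-Ty}\le\norm{x-y}+a,\quad\forall x,y\in D.
\end{equation}
The mappings with defect $0$ are the nonexpansive ones. A mapping with positive defect need not be continuous.

Goebel and Kirk \cite{GK} called $T:C\to C$ asymptotically nonexpansive if $T^n$ is $k_n$-Lipschitzian with $1\le k_n\to1$. In 2005, Sahu \cite{Sahu} replaced the multiplicative error by an additive one. Given a null sequence $\{a_n\}$ in $[0,\infty)$, the mapping $T$ is \emph{nearly nonexpansive} with respect to $\{a_n\}$ if $T^n$ has defect $a_n$ for every $n$. Following Wong, Sahu and Yao \cite{WSY}, $\{T_n\}$ is a \emph{sequence of nearly nonexpansive mappings} if $T_n$ has defect $a_n$ for every $n$.

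Both notions appear in the study of the projection method
\begin{equation}\label{iter}
\left\{
\begin{array}{l}
y_n=\beta_nSx_n+(1-\beta_n)x_n,\\
x_{n+1}=P_C\left[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T_ny_n\right],\quad n\ge1.
\end{array}\right.
\end{equation}
Here $x_1\in C$, $\alpha_n\in(0,1]$, $\beta_n\in[0,1]$, $S:C\to C$ is nonexpansive, $V:C\to H$ is $\gamma$-Lipschitzian, $F:C\to H$ is $L$-Lipschitzian and $\eta$-strongly monotone, and
\begin{equation}\label{const}
0<\mu<2\eta/L^2,\qquad 0\le\rho\gamma<\nu:=1-\sqrt{1-\mu(2\eta-\mu L^2)}.
\end{equation}
In 2011, Ceng, Ansari and Yao \cite{CAY} treated the case in which $\beta_n=0$ and all the $T_n$ equal one nonexpansive mapping. Sahu, Kang and Sagar \cite{SKS} passed to a sequence of nearly nonexpansive mappings, while Wang and Xu \cite{WX} added the step $y_n$. In 2014, Karahan and \"Ozdemir \cite{KO} took $T_n=T^n$ with $T$ nearly nonexpansive. One of their hypotheses is $a_n/\alpha_n\to0$, which has the form of the usual condition on computational errors. They also observed that a pointwise limit of a sequence of nearly nonexpansive mappings is nonexpansive \cite[Remark 1]{KO}.

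This suggests a question. \emph{Is $T^n$ simply a nonexpansive mapping computed with an error of order $a_n$? If not, how large can the error be?} To make this precise, put
\[
\Delta_D(T)=\inf\Big\{\sup_{x\in D}\norm{Tx-Gx}: G\text{ is nonexpansive on }D\Big\},
\]
where $G$ takes its values in the same Hilbert space as $T$.

\begin{remark}\label{easy}
In two familiar cases the error is of the order of the defect.
\begin{enumerate}
\item Let $C$ be bounded, $c\in C$, and let $T$ be asymptotically nonexpansive. Then $T^n$ has defect $a_n=(k_n-1)\operatorname{diam}C$, and it lies within $a_n$ of the nonexpansive mapping $x\mapsto c+(T^nx-c)/k_n$.
\item A real-valued $T$ with defect $a$ lies within $a/2$ of the nonexpansive function $x\mapsto a/2+\inf_y(Ty+\norm{x-y})$.
\end{enumerate}
\end{remark}

The question is a one-sided version of the problem of Hyers and Ulam \cite{HU} on approximate isometries. Sharp Hilbert space results for that problem were recently obtained by \v Semrl \cite{Semrl} and Turn\v sek \cite{Turnsek}, but they need a lower bound on $\norm{Tx-Ty}$ as well. Closer to our question is the classical approximation of uniformly continuous mappings by Lipschitzian ones (see \cite[Chapter 2]{BL} and \cite{LR}), in which a mapping is restricted to a net and then extended. On an $\ell$-separated net, a mapping with defect $a$ is $(1+a/\ell)$-Lipschitzian. Extending and rescaling gives an error $O(\ell+a+aR/\ell)$ on $B_R$, hence $O(\sqrt{aR})$ for $a\le R$. A sharp rate of square-root type occurs in Ciosmak's work \cite{Ciosmak} on the continuity of Lipschitz extensions. We know of no earlier estimate for $\Delta_D(T)$ that is better than $O(\sqrt{aR})$.

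We show that the true order is neither $a$ nor $\sqrt{aR}$, but $a^{2/3}R^{1/3}$. In fact, Theorem \ref{main} gives the exact worst case for all $a$ and $R$. Theorem \ref{global} treats unbounded domains and approximations that preserve fixed points, and Theorem \ref{plane} shows that the exponents are sharp in the plane. Thus the hypothesis $a_n/\alpha_n\to0$ does not make $T^n$ an $o(\alpha_n)$ perturbation of a nonexpansive mapping. Nevertheless, under this hypothesis the iteration (\ref{iter}) is asymptotic to one with nonexpansive mappings (Corollary \ref{shadow}).

The use of reversible Markov chains and their resolvents to solve Lipschitz constraints by duality is due to Ball \cite{Ball}. Testing a Lipschitz condition on discrete cubes goes back to Enflo \cite{Enflo}.

\section{Preliminaries}

We begin with the known results that will be needed.

\begin{theorem}[Kirszbraun--Valentine \cite{Kirszbraun,Valentine}]\label{KV}
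A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.
\end{theorem}

\begin{theorem}[Schoenberg \cite{Schoenberg}]\label{Sch}
For $0<\theta\le1$ there is a mapping $\Phi:\ell^2\to\ell^2$ with $\Phi0=0$ and $\norm{\Phi x-\Phi y}=\norm{x-y}^{\theta}$ for all $x,y\in\ell^2$.
\end{theorem}

\begin{lemma}[\cite{Yamada}]\label{Yam}
Let $F$, $\mu$ and $\nu$ be as in (\ref{iter}) and (\ref{const}). For $\lambda\in[0,1]$, the mapping $I-\lambda\mu F$ is $(1-\lambda\nu)$-Lipschitzian on $C$.
\end{lemma}

\begin{lemma}[\cite{Xu}]\label{Xu}
Let $s_n\ge0$ and $s_{n+1}\le(1-\lambda_n)s_n+\epsilon_n$, where $\lambda_n\in(0,1]$, $\sum\lambda_n=\infty$ and $\epsilon_n/\lambda_n\to0$. Then $s_n\to0$.
\end{lemma}

The next lemma is a standard form of the minimax theorem.

\begin{lemma}\label{minimax}
Let $f_1,\dots,f_N$ be continuous convex functions on a nonempty compact convex subset $Z$ of a Euclidean space. If $\min_Z\sum c_kf_k\le0$ for all positive $c_1,\dots,c_N$, then there is $v\in Z$ with $f_k(v)\le0$ for every $k$.
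\end{lemma}

Now let $\Omega$ be a finite set. Fix weights $q_i>0$ with $\sum_{i\in\Omega}q_i=1$, and numbers $w_{ij}=w_{ji}\ge0$. For families $u=(u_i)_{i\in\Omega}$ and $v=(v_i)_{i\in\Omega}$ in a Hilbert space, set
\[
\ip{u}{v}_q=\sum_iq_i\ip{u_i}{v_i},\qquad (Au)_i=\frac1{q_i}\sum_jw_{ij}(u_i-u_j).
\]
The operator $A$ is self-adjoint for this inner product, and
\[
\mathcal E(u):=\ip{Au}{u}_q=\frac12\sum_{i,j}w_{ij}\norm{u_i-u_j}^2.
\]
The matrix of $-A$ has nonnegative off-diagonal entries and zero row sums. Hence $e^{-sA}$ is a stochastic matrix $(p_s(i,j))$ for $s\ge0$, and the numbers $q_ip_s(i,j)$ form a symmetric probability distribution on $\Omega\times\Omega$. Consequently
\begin{equation}\label{Ds}
\mathcal D_s(u):=\sum_{i,j}q_ip_s(i,j)\norm{u_i-u_j}^2=2\ip{u-e^{-sA}u}{u}_q.
\end{equation}

\begin{lemma}\label{chain}
(a) For every family $u$,
\[
\min_v\left\{\norm{u-v}_q^2+\mathcal E(v)\right\}=\frac12\int_0^\infty\mathcal D_s(u)e^{-s}\,ds,
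\]
and each entry of the minimizer lies in the convex hull of $\{u_j\}$.

(b) If all $u_i\in B_R$ and $\mathcal E(u)=tR^2$, then $\mathcal D_s(u)\le2R^2(1-e^{-ts})$ for all $s\ge0$.
\end{lemma}

\begin{proof}
(a) The minimizer solves $Av=u-v$. So $v=\int_0^\infty e^{-s}e^{-sA}u\,ds$, which is the image of $u$ under a stochastic matrix. The minimum equals
\[
\norm{u-v}_q^2+\ip{u-v}{v}_q=\ip{u-v}{u}_q=\int_0^\infty\ip{u-e^{-sA}u}{u}_qe^{-s}\,ds,
\]
and (\ref{Ds}) applies.

(b) Write $u=\sum_ku^{(k)}$, where the $u^{(k)}$ belong to the eigenspaces of $A$ with distinct eigenvalues $\lambda_k\ge0$. Put $m_k=\Vert u^{(k)}\Vert_q^2/R^2$. Then $\sum m_k\le1$ and $\sum m_k\lambda_k=t$. The function $\lambda\mapsto1-e^{-s\lambda}$ is concave and vanishes at $0$, so
\[
\mathcal D_s(u)=2R^2\sum_km_k(1-e^{-s\lambda_k})\le2R^2(1-e^{-ts}).\qedhere
\]
\end{proof}

Our last lemma uses the known device of adding coordinates before applying Theorem \ref{KV}; compare \cite{Ciosmak}. The standard unit vectors of $\ell^2(D)$ are denoted by $\varepsilon_x$, $x\in D$.

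\begin{lemma}\label{lift}
Let $T:C\to C$, $J:C\to H$ and $r:C\to[0,\infty)$ satisfy
\[
\norm{Tx-Ty}^2\le\norm{Jx-Jy}^2+r(x)^2+r(y)^2\quad\text{whenever }x\ne y.
\]
Then there is a nonexpansive $G:H\to C$ such that
\[
\norm{Gy-Tx}^2\le\norm{y-Jx}^2+r(x)^2,\quad\forall x\in C,\ y\in H.
\]
\end{lemma}

\begin{proof}
By hypothesis, $(Jx,r(x)\varepsilon_x)\mapsto Tx$ is well defined and nonexpansive on a subset of $H\oplus\ell^2(C)$. Let $\widetilde G$ be a nonexpansive extension to this whole space, and put $Gy=P_C\widetilde G(y,0)$.
\end{proof}

\section{Main result}

For $a\ge0$, $R>0$ and $t\ge0$, define
\begin{equation}\label{psi}
\psi(t)=\frac12\int_0^\infty\left(R\sqrt{2-2e^{-ts}}+a\right)^2e^{-s}\,ds-R^2t,\qquad\delta(a,R)^2=\sup_{t\ge0}\psi(t).
\end{equation}
The function $\psi$ is continuous, and $\psi(0)=a^2/2$. Expanding the square and substituting $v=e^{-ts}$ in the cross term gives a beta integral. Hence
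\[
\delta(a,R)^2=\frac{a^2}2+\sup_{t>0}\left\{\sqrt{\frac\pi2}\,\frac{\Gamma(1+1/t)}{\Gamma(3/2+1/t)}\,aR-\frac{t^2}{1+t}R^2\right\}.
\]

\begin{theorem}\label{main}
Let $R>0$.
\begin{enumerate}
\item[(i)] Let $D\subset B_R$ be nonempty, and let $T:D\to C$ have defect $a$. Then there is a nonexpansive $G:H\to C$ such that
\[
\norm{Tx-Gx}\le\delta(a,R),\quad\forall x\in D.
\]
\item[(ii)] Let $\{a_n\}$ be any nonincreasing null sequence of positive numbers. There is a continuous mapping $T:\ell^2\to\ell^2$, nearly nonexpansive with respect to $\{a_n\}$, such that $\Fix(T)=\{0\}$ and
\[
\Delta_{B_R}(T^n)=\delta(a_n,R),\quad\forall n\ge1.
\]
\item[(iii)] As $a/R\to0^+$,
\[
\delta(a,R)=(\kappa+o(1))\,a^{2/3}R^{1/3},\qquad\kappa=\sqrt3\left(\frac{\pi}{32}\right)^{1/3}\approx0.799.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has five steps. In the first three we write $\delta=\delta(a,R)$.

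\textbf{Step 1.} \emph{Approximation on finite sets.} Let $x=(x_i)_{i\in\Omega}$ be a finite family in $D$, and put $u_i=Tx_i$. We claim that there are $v_i$ in the convex hull of $\{u_j\}$ such that
\begin{equation}\label{feas}
\norm{v_i-u_i}^2-\delta^2\le0,\qquad\norm{v_i-v_j}^2-\norm{x_i-x_j}^2\le0,\quad\forall i,j\in\Omega.
\end{equation}
The left-hand sides are convex in $v$. Take a combination of them with positive coefficients, and divide by the sum of the coefficients of the first group. The result has the form
\[
f(v)=\norm{u-v}_q^2+\mathcal E(v)-\mathcal E(x)-\delta^2
\]
for some weights $q_i$ and $w_{ij}$. Define $t\ge0$ by $\mathcal E(x)=tR^2$. By (\ref{defect}), Minkowski's inequality and Lemma \ref{chain}(b),
\[
\mathcal D_s(u)^{1/2}\le\mathcal D_s(x)^{1/2}+a\le R\sqrt{2-2e^{-ts}}+a.
\]
So Lemma \ref{chain}(a) provides a family $v$, with entries in the convex hull of $\{u_j\}$, for which $f(v)\le\psi(t)-\delta^2\le0$. The claim follows from Lemma \ref{minimax}.

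\textbf{Step 2.} \emph{Proof of (i).} For $x\in D$, the set $C_x=\{v\in C:\norm{v-Tx}\le\delta\}$ is nonempty and weakly compact. Hence $\prod_{x\in D}C_x$ is compact in the product of the weak topologies. For each pair $x,y\in D$, the condition $\norm{Gx-Gy}\le\norm{x-y}$ defines a closed subset of this product. By Step 1, any finitely many of these subsets have a common point. Therefore all of them have a common point $G:D\to C$. We extend $G$ to $H$ by Theorem \ref{KV} and compose it with $P_C$.

\textbf{Step 3.} \emph{A lower bound.} Let $H_0$ be a Hilbert space with orthonormal basis $\{e_{N,k}:N\ge1,\ 1\le k\le N\}$. Put
\[
Q_N=\Big\{\frac R{\sqrt N}\sum_{k=1}^N\sigma_ke_{N,k}:\sigma_k=\pm1\Big\},\qquad X=\bigcup_{N\ge1}Q_N.
\]
Every point of $X$ has norm $R$. Suppose that a Hilbert space valued mapping $U$ satisfies
\begin{equation}\label{extremal}
\norm{Ux-Uy}=\norm{x-y}+a\quad\text{for all distinct }x,y\in X.
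\end{equation}
We show that $\Delta_X(U)\ge\delta$.

Fix $t>0$ and $N$. Take $\Omega=Q_N$ and $q_x=2^{-N}$. Let $w_{xy}=2^{-N-1}t$ if $x$ and $y$ differ in exactly one sign, and let $w_{xy}=0$ otherwise. The identity family $\iota=(x)_{x\in Q_N}$ satisfies $A\iota=t\iota$, so $\mathcal E(\iota)=tR^2$. If $G$ is nonexpansive on $X$, then $\mathcal E(G)\le\mathcal E(\iota)$. Thus Lemma \ref{chain}(a) gives
\begin{equation}\label{lower}
\begin{split}
\sup_{x\in X}\norm{Ux-Gx}^2&\ge\norm{U-G}_q^2+\mathcal E(G)-tR^2\\
&\ge\frac12\int_0^\infty\mathcal D_s(U)e^{-s}\,ds-tR^2.
\end{split}
\end{equation}
In the Markov chain $e^{-sA}$, the $N$ signs flip independently at rate $t/2$. The number $Y_N$ of signs that differ at times $0$ and $s$ is therefore binomial, with parameters $N$ and $(1-e^{-ts})/2$. The two positions are at distance $2R\sqrt{Y_N/N}$. By (\ref{extremal}) and the law of large numbers, for every $s>0$,
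\[
\mathcal D_s(U)=\mathbb E\left[\big(2R\sqrt{Y_N/N}+a\big)^2\mathbf 1_{\{Y_N>0\}}\right]\longrightarrow\left(R\sqrt{2-2e^{-ts}}+a\right)^2
\]
as $N\to\infty$. All these quantities are at most $(2R+a)^2$. Hence the right-hand side of (\ref{lower}) tends to $\psi(t)$. Since $t>0$ was arbitrary, $\Delta_X(U)\ge\delta$.

\textbf{Step 4.} \emph{Proof of (ii).} For $p\in Q_N$, let $r_p=R/(2\sqrt N)$. Distinct points of $Q_N$ are at least $2R/\sqrt N$ apart, and points of different cubes are $\sqrt2R$ apart. So the closed balls with centers $p\in X$ and radii $r_p$ are pairwise disjoint and miss the origin. They form a locally finite family, because a ball of radius $R/5$ can meet those of only one cube. It follows that
\[
E:H_0\to\ell^2(X),\qquad Ex=\sum_{p\in X}\max\left\{0,1-\frac{\norm{x-p}}{r_p}\right\}\varepsilon_p,
\]
is continuous, and that $E0=0$, $Ep=\varepsilon_p$ for $p\in X$, and $\norm{Ex-Ey}^2\le2$ for all $x,y$.

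By Theorem \ref{Sch}, there is $\Phi:H_0\to\ell^2$ with $\Phi0=0$ and $\norm{\Phi x-\Phi y}^2=\norm{x-y}$. Let $H_1=H_0\oplus\ell^2\oplus\ell^2(X)$, and define the continuous mappings
\[
U_n:H_0\to H_1,\qquad U_nx=\Big(x,\ \sqrt{2a_n}\,\Phi x,\ \frac{a_n}{\sqrt2}Ex\Big).
\]
Then
\begin{equation}\label{Un}
\begin{split}
\norm{U_nx-U_ny}^2&=\norm{x-y}^2+2a_n\norm{x-y}+\tfrac12a_n^2\norm{Ex-Ey}^2\\
&\le(\norm{x-y}+a_n)^2,
\end{split}
\end{equation}
with equality for distinct $x,y\in X$. Let $\Lambda_n$ be the linear operator on $H_1$ that multiplies the three components by $1$, $\sqrt{a_{n+1}/a_n}$ and $a_{n+1}/a_n$, respectively. Then $\norm{\Lambda_n}\le1$ and $\Lambda_nU_n=U_{n+1}$.

Identify $\ell^2$ with the Hilbert sum $H_0\oplus H_1\oplus H_1\oplus\cdots$, and put
\[
T(z_0,z_1,z_2,\dots)=(0,\ U_1z_0,\ \Lambda_1z_1,\ \Lambda_2z_2,\dots).
\]
This mapping is continuous, and its only fixed point is $0$. The coordinates of $T^nz$ with indices $0,\dots,n-1$ vanish. The one with index $n$ is $U_nz_0$, and the one with index $n+k$, $k\ge1$, is $\Lambda_{n+k-1}\cdots\Lambda_kz_k$. So by (\ref{Un}),
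\[
\norm{T^nz-T^nz'}^2\le(\norm{z_0-z_0'}+a_n)^2+\sum_{k\ge1}\norm{z_k-z_k'}^2\le(\norm{z-z'}+a_n)^2.
\]
Thus $T$ is nearly nonexpansive with respect to $\{a_n\}$. Regard $X\subset H_0$ as a subset of $B_R$. On $X$, the mapping $T^n$ satisfies (\ref{extremal}) with $a=a_n$. Step 3 gives $\Delta_{B_R}(T^n)\ge\delta(a_n,R)$, and (i) gives the reverse inequality.

\textbf{Step 5.} \emph{Proof of (iii).} Since $\delta(a,R)=R\,\delta(a/R,1)$, we may assume that $R=1$ and $0<a\le1$. Then
\[
\psi(t)=\frac{a^2}2+\sqrt2\,a\,j(t)-\frac{t^2}{1+t},\qquad j(t)=\int_0^\infty\sqrt{1-e^{-ts}}\,e^{-s}\,ds.
\]
We have $j(t)\le\sqrt{\pi t}/2$, and $j(t)/\sqrt t\to\sqrt\pi/2$ as $t\to0^+$ by dominated convergence. Therefore, as $a\to0^+$,
\[
a^{-4/3}\psi(\tau a^{2/3})\longrightarrow\sqrt{\pi\tau/2}-\tau^2,
\]
uniformly for $\tau$ in bounded subsets of $[0,\infty)$. The left-hand side never exceeds $\frac12+\sqrt{\pi\tau/2}-\tau^2/(1+\tau)$, which is negative for large $\tau$. So the suprema over $\tau\ge0$ converge as well. The limit function is largest when $\tau^3=\pi/32$, and its value there is $3\tau^2=\kappa^2$.
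\end{proof}

\begin{remark}
The same argument covers other moduli. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $u\mapsto\omega(\sqrt u)^2$ concave, and suppose that $\norm{Tx-Ty}\le\omega(\norm{x-y})$. Using Jensen's inequality instead of Minkowski's in Step 1, we obtain (i) with the square of the bound equal to
\[
\sup_{t\ge0}\left\{\frac12\int_0^\infty\omega\big(R\sqrt{2-2e^{-ts}}\big)^2e^{-s}\,ds-R^2t\right\}.
\]
By Step 3, this is optimal whenever some mapping with modulus $\omega$ satisfies $\norm{Ux-Uy}=\omega(\norm{x-y})$ for distinct $x,y\in X$. This is so for the nearly Lipschitzian modulus $k(d+a)$, by Step 4, and for the H\"older moduli $kd^\theta$, $0<\theta\le1$, by Theorem \ref{Sch}.
\end{remark}

\begin{corollary}\label{bounded}
Let $C\subset B_R$, and let $T_n:C\to C$ be a sequence of nearly nonexpansive mappings with respect to $\{a_n\}$, for instance the powers of one nearly nonexpansive mapping. Then there are nonexpansive $G_n:C\to C$ with
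\[
\sup_{x\in C}\norm{T_nx-G_nx}\le(\kappa+o(1))\,a_n^{2/3}R^{1/3}.
\]
For sequences of continuous self-mappings of $B_R\subset\ell^2$, the constant $\kappa$ cannot be lowered.
\end{corollary}

\begin{proof}
The estimate follows from Theorem \ref{main}(i) and (iii). Let $T$ be as in Theorem \ref{main}(ii). Since $T^n0=0$, we have $T^n(B_R)\subset B_{R+a_n}$. So $T_n=\frac R{R+a_n}T^n$ maps $B_R$ into itself, has defect $a_n$, and differs from $T^n$ on $B_R$ by at most $a_n$. Hence $\Delta_{B_R}(T_n)\ge\delta(a_n,R)-a_n$.
\end{proof}

The set $C$ in \cite{KO} may be unbounded, and for iterative methods one wants approximations that retain the fixed points. The next theorem deals with these two matters.

\begin{theorem}\label{global}
Let $T:C\to C$ have defect $a>0$.
\begin{enumerate}
\item[(i)] There is a nonexpansive $G:C\to C$ such that
\[
\norm{Tx-Gx}^2\le\tfrac52\,a^{4/3}\norm{x}^{2/3}+\tfrac12a^2,\quad\forall x\in C.
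\]
\item[(ii)] For every $K\subset\Fix(T)\cap B_R$, there is a nonexpansive $G:C\to C$ such that $K\subset\Fix(G)$ and
\begin{equation}\label{two}
\norm{Tx-Gy}^2\le\norm{x-y}^2+2a(\norm x+R)+a^2,\quad\forall x,y\in C.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\phi(x)=\norm x^{-2/3}x$ and $\phi(0)=0$. Let $x\ne y$, with $M=\norm x\ge m=\norm y$, and let $d=\norm{x-y}$. We claim that
\[
\ip{\phi(x)-\phi(y)}{x-y}\ge\tfrac13M^{-2/3}d^2.
\]
For fixed $M$ and $m$, both sides are affine in $\ip xy$. So it suffices to check the cases $\ip xy=\pm Mm$. These follow from the elementary inequalities $M^{1/3}\mp m^{1/3}\ge\frac13M^{-2/3}(M\mp m)$.

Now let $Jx=x+a^{2/3}\phi(x)$ and $k=\frac23(a/M)^{2/3}$. The claim gives $\norm{Jx-Jy}^2\ge(1+k)d^2$. Hence
\[
(d+a)^2\le(1+k)d^2+a^2+\frac{a^2}k\le\norm{Jx-Jy}^2+a^2+\tfrac32a^{4/3}M^{2/3}.
\]
Thus Lemma \ref{lift} applies with $r(x)^2=\frac12a^2+\frac32a^{4/3}\norm x^{2/3}$. We take $y=x$ in its conclusion and note that $\norm{x-Jx}^2=a^{4/3}\norm x^{2/3}$.

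(ii) Let $J=I$. Put $r(x)=0$ for $x\in K$, and $r(x)^2=2a(\norm x+R)+a^2$ for $x\notin K$. If $x,y\in K$, then $\norm{Tx-Ty}=\norm{x-y}$. For any other pair, $\norm{x-y}\le\norm x+\norm y$ gives $2a\norm{x-y}+a^2\le r(x)^2+r(y)^2$. So Lemma \ref{lift} applies and yields (\ref{two}). For $y=x\in K$ it yields $Gx=Tx=x$.
\end{proof}

\begin{remark}
The growth rate $\norm x^{1/3}$ in Theorem \ref{global}(i) is optimal. With $\Phi$ as in Step 4, the mapping $Wx=(x,\sqrt{2a}\,\Phi x)$ has defect $a$ on the whole space. Step 3, with $d^2+2ad$ in place of $(d+a)^2$, gives $\Delta_{B_R}(W)^2\ge\delta(a,R)^2-a^2/2$ for every $R$. By Theorem \ref{main}(iii), no nonexpansive $G$ satisfies $\norm{Wx-Gx}=o(\norm x^{1/3})$ as $\norm x\to\infty$.
\end{remark}

On a bounded set, Theorem \ref{global}(ii) preserves all fixed points at the cost of an error $O(a^{1/2})$. Both exponents, $2/3$ and $1/2$, are already sharp in dimension two. By Remark \ref{easy}(2), this is the smallest dimension in which $\Delta_C(T)$ can be of larger order than $a$.

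\begin{theorem}\label{plane}
\begin{enumerate}
\item[(i)] On $C=[0,1]^2$ there are Lipschitzian self-mappings $T_m$, $m\ge2$, with defect $a_m=8/m^3$ and $\Delta_C(T_m)\ge\frac14a_m^{2/3}$.
\item[(ii)] Let $C=[-1,1]\times[0,1]$ and $0<h\le1$. There is a Lipschitzian $T:C\to C$, with defect $3072h^2$ and with $\Fix(T)$ a segment, such that $\sup_C\norm{Tx-Gx}\ge h/8$ for every nonexpansive $G$ with $\Fix(T)\subset\Fix(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $T_m(s,r)=(s,\zeta(s))$, where $\zeta(s)=\frac4m\operatorname{dist}(s,\frac2m\mathbb Z)$. The function $\zeta$ is $\frac4m$-Lipschitzian and takes values in $[0,4/m^2]$. Therefore
\[
|\zeta(s)-\zeta(s')|^2\le\frac{16}{m^3}|s-s'|=2a_m|s-s'|,
\]
so $T_m$ has defect $a_m$. Suppose that a nonexpansive $G$ lies within $\epsilon<m^{-2}$ of $T_m$, and write $G(k/m,0)=(u_k,v_k)$ for $0\le k\le m$. Since $u_m-u_0\ge1-2\epsilon>0$, some $k$ satisfies $u_{k+1}-u_k\ge(1-2\epsilon)/m$. Also $|v_{k+1}-v_k|\ge4/m^2-2\epsilon>2/m^2$. Nonexpansiveness now gives
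\[
\frac1{m^2}\ge\frac{1-4\epsilon}{m^2}+\frac4{m^4},
\]
which contradicts $\epsilon<m^{-2}$. Hence $\Delta_C(T_m)\ge m^{-2}=\frac14a_m^{2/3}$.

(ii) Let $T(s,r)=\big(s,\ \min\{32|s|,\frac12\}\cdot\min\{r,h\}\big)$. Then $\Fix(T)=[-1,1]\times\{0\}$. The second coordinates of $T(s,r)$ and $T(s',r')$ differ by at most $\frac12|r-r'|+32h|s-s'|$. So $T$ has Lipschitz constant at most $\sqrt{1+2048h^2}\le1+1024h^2$. Since $\operatorname{diam}C<3$, it has defect $3072h^2$.

Let $G$ be nonexpansive and fix $(\pm1,0)$. Write $G(s,h)=(u(s),v(s))$. For $0\le s\le\frac12$,
\[
1\pm u(s)\le\sqrt{(1\pm s)^2+h^2}\le1\pm s+h^2,
\]
and so $|u(s)-s|\le h^2$. With $\ell=1/64$, this gives $|u(\ell)-u(0)|^2\ge\ell^2-4\ell h^2$. Hence $|v(\ell)-v(0)|^2\le4\ell h^2=(h/4)^2$. On the other hand, the second coordinates of $T(\ell,h)$ and $T(0,h)$ differ by $h/2$. At one of these two points, $T$ and $G$ are therefore at least $h/8$ apart.
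\end{proof}

We now return to the projection method. If $a_n=n^{-5/4}$ and $\alpha_n=1/n$, then $a_n/\alpha_n\to0$, but the mapping of Theorem \ref{main}(ii) has $\Delta_{B_R}(T^n)/\alpha_n\to\infty$. So the usual error estimates cannot reduce (\ref{iter}) to the nonexpansive case. Inequality (\ref{two}) can, because it makes the errors add in squares.

\begin{corollary}\label{shadow}
Let $T_n:C\to C$ be a sequence of nearly nonexpansive mappings with respect to $\{a_n\}$, and let $K$ be a nonempty bounded set of common fixed points. There are nonexpansive mappings $G_n:C\to C$, which fix $K$ and depend only on $T_n$, $a_n$ and $K$, with the following property. Take any data as in (\ref{iter}) and (\ref{const}) such that
\[
\sum_{n=1}^\infty\alpha_n=\infty,\qquad\lim_{n\to\infty}\frac{a_n}{\alpha_n}=0,\qquad\sup_n\frac{\beta_n}{\alpha_n}<\infty.
\]
Let $\{x_n\}$ be generated by (\ref{iter}), and let $\{x_n'\}$ be generated by (\ref{iter}) with $G_n$ in place of $T_n$, from any initial points. Then $\norm{x_n-x_n'}\to0$.
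\end{corollary}

\begin{proof}
Choose $R$ with $K\subset B_R$. Take $G_n$ from Theorem \ref{global}(ii), with $G_n=T_n$ if $a_n=0$. Put $\sigma=\nu-\rho\gamma\in(0,1]$. For $p\in K$ we have $\norm{y_n-p}\le\norm{x_n-p}+\beta_n\norm{Sp-p}$. So Lemma \ref{Yam} gives, as in \cite{KO},
\[
\norm{x_{n+1}-p}\le(1-\sigma\alpha_n)\norm{x_n-p}+\alpha_n\norm{\rho Vp-\mu Fp}+\beta_n\norm{Sp-p}+a_n.
\]
The last three terms are $O(\alpha_n)$. By induction, $\{x_n\}$ is bounded, and hence so is $\{y_n\}$. Thus $\epsilon_n:=2a_n(\norm{y_n}+R)+a_n^2=o(\alpha_n)$.

Let $e_n=\norm{x_n-x_n'}$. Then $\norm{y_n-y_n'}\le e_n$, and Lemma \ref{Yam} and (\ref{two}) give
\[
e_{n+1}\le\alpha_n\rho\gamma e_n+(1-\alpha_n\nu)\sqrt{e_n^2+\epsilon_n}\le(1-\sigma\alpha_n)\sqrt{e_n^2+\epsilon_n}.
\]
Therefore $e_{n+1}^2\le(1-\sigma\alpha_n)e_n^2+\epsilon_n$, and $e_n\to0$ by Lemma \ref{Xu}.
\end{proof}

This corollary applies to $T_n=T^n$, and it needs neither continuity nor asymptotic regularity of $T$. It compares two iterations and does not assert that either converges. The $G_n$ need not be the powers of a single mapping.

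Finally, the two-thirds law holds for whole products, in terms of the total defect. Approximating the factors one at a time would lead to the sum $\sum a_n^{2/3}$, which may be infinite.

\begin{corollary}\label{products}
Let $C\subset B_R$, let $T_n:C\to C$ have defect $a_n$, and suppose that $0<a:=\sum a_n<\infty$. Then there are nonexpansive $G_n:C\to C$ such that
\[
\norm{T_n\cdots T_1x-G_n\cdots G_1x}\le\tfrac54\,a^{2/3}R^{1/3}+a,\quad\forall x\in C,\ n\ge1.
\]
\end{corollary}

\begin{proof}
Let $\theta=\frac14(aR^2)^{-1/3}$ and $r_n^2=\frac12a_n^2+a_n/(4\theta)$. For $d\ge0$ we have $2d\le2\theta d^2+1/(2\theta)$, and hence $(d+a_n)^2\le(1+\theta a_n)^2d^2+2r_n^2$. Lemma \ref{lift}, with $J=(1+\theta a_n)I$ and the constant function $r_n$, gives a nonexpansive $G_n$ such that
\[
\norm{T_nx-G_ny}^2\le(\norm{x-y}+\theta Ra_n)^2+r_n^2,\quad\forall x,y\in C.
\]
By induction on $n$,
\[
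\norm{T_n\cdots T_1x-G_n\cdots G_1x}\le\theta R\sum_{k\le n}a_k+\Big(\sum_{k\le n}r_k^2\Big)^{1/2}\le\theta Ra+\sqrt{\frac a{4\theta}}+a.
\]
Substituting the value of $\theta$ completes the proof.
\end{proof}

\begin{remark}
Two problems are left open. The first is to find the constant that replaces $\kappa$ for self-mappings of the ball of $\mathbb R^d$, for fixed $d\ge2$. The second is to find the analogue of Theorem \ref{main} in $L_p$, $1<p<\infty$, $p\ne2$, where Theorem \ref{KV} is not available.
\end{remark}

\end{document}
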